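\documentclass[a4paper]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[colorlinks=true]{hyperref}
\setlist[enumerate]{itemsep=0.1cm,label=\upshape(\alph*)}
\numberwithin{equation}{section}
\newtheorem{Theorem}[equation]{Theorem}
\newtheorem{Proposition}[equation]{Proposition}
\newtheorem{Lemma}[equation]{Lemma}
\theoremstyle{remark}
\newtheorem{Remark}[equation]{Remark}
\newcommand{\AL}{\mathcal{AL}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\tw}{\operatorname{tw}}
\newcommand{\pp}{\mathsf{p}}
\newcommand{\se}{\mathsf{s}}
\newcommand{\vv}{\mathbf{v}}

\begin{document}
\title{On the number of knots detected by the Jones polynomial}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Jones polynomial is known to detect only an exponentially small proportion of the prime alternating links with at most $n$ crossings. We show that the number it detects is nevertheless exponentially large, and that the same is true among all prime knots with at most $n$ crossings. More generally, for every $j$ exponentially many values are taken exactly $j$ times, and the histogram of fiber sizes is bounded below by a power law. The reason is a rigidity theorem: if one twist region holds slightly more than five sixths of the crossings of a prime alternating link, then every prime alternating link with the same Jones polynomial contains that twist region too.
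\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

This paper counts the knots that the Jones polynomial singles out. Let $\AL_n$ be the set of prime alternating links with at most $n$ crossings, and let $\K_n$ be the set of all prime knots with at most $n$ crossings. Following Kelom\"aki, Lacabanne, Tubbenhauer, Vaz and Zhang \cite{KLTVZ}, we call the nonempty level sets of an invariant on such a set its \emph{fibers}. A link is \emph{detected} if its fiber has no other element.

Links are unoriented and non-split, and mirror images are distinguished. Jones polynomials are compared up to a unit $\pm t^{i/2}$, which removes the dependence on orientations. For knots this loses nothing \cite[Lemma 6.1]{LR}. Here is our main result.

\begin{Theorem}\label{T:Main}
On each of the sets $\AL_n$ and $\K_n$, the Jones polynomial
\begin{enumerate}
\item detects at least $\lfloor 2^{n/6-7}\rfloor$ knots;
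\item has at least $\lfloor 2^{n/6-6j-5}\rfloor$ fibers of size exactly $j$, for every integer $j\geq1$;
\item has at least $\lfloor 2^{n/6-20}s^{-5}\rfloor$ fibers with size in $[s,4s)$, for every integer $s\geq1$.
\end{enumerate}
These fibers consist of explicit alternating knots with $n$ crossings. No further prime alternating link, of any crossing number, shares a Jones polynomial with them.
\end{Theorem}

To find a fiber exactly, one has to control links about which nothing is known except their Jones polynomial. The next theorem does this. By the \emph{Kauffman bracket} of a four-ended tangle we mean the pair formed by the brackets of its two closures.

\begin{Theorem}\label{T:Rigid}
\textup{(}\textbf{Rigidity of a long twist.}\textup{)}
Let $L$ be a prime link with a reduced alternating diagram that consists of a row of $m$ half twists and a tangle $T$ with $k\geq1$ crossings, where
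\[
m\geq 5k+12.
\]
A prime alternating link has the same Jones polynomial as $L$ if and only if it is obtained by replacing $T$ with a $k$-crossing tangle that has the same Kauffman bracket up to a unit.
\end{Theorem}

\subsection{The result in context}

Building on work of Stoimenow \cite{St}, it is proved in \cite{KLTVZ} that the Jones polynomial detects an exponentially small proportion of $\AL_n$, and that a typical link lies in an exponentially large fiber. Their count bounds the total number of fibers by $O(6.114^n)$. It leaves the numerator of the detection ratio almost unconstrained, so we ask:
\begin{center}
\emph{How many knots are detected, and which other fiber sizes occur?}
\end{center}
The data in \cite{KLTVZ} make this question concrete. Through 16 crossings there are $495{,}163$ detected prime knots, and the histogram of fiber sizes looks like a power law. Since typical fibers eventually become huge, both features might have been effects of small crossing number.

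Theorem~\ref{T:Main} shows that small fibers persist in exponential numbers. For each fixed $j$, the number of fibers of size $j$ in $\AL_n$ lies between $1.122^n$ and $6.114^n$ for large $n$. Moreover, fibers occur at every scale from $1$ to $2^{n/30-4}$.

The collisions in \cite{KLTVZ} come from replacing a tangle by another one with the same invariant. Theorem~\ref{T:Rigid} is a converse:
\[
\fbox{Next to a long twist, every collision comes from a tangle replacement.}
\]

\subsection{Remarks on earlier work}

\begin{Remark}
(\emph{Detection.})
The Jones polynomial is known to detect the $(2,n)$ torus links among prime alternating links; see \cite{BS}, which also proves analogs in $\mathbb{R}P^3$. The formula of Dasbach and Lin \cite{DL} for the twist number is a natural tool for other families of small twist number, but such families have only polynomially many members with $n$ crossings. We know of no earlier exponential lower bound for the number of detected knots. The recent bounds of \cite{OS} concern the chance that two random diagrams collide, and do not produce singleton fibers. The closest analog of Theorem~\ref{T:Main}(a) that we know is the theorem of Koval and Kwan \cite{KK} that exponentially many graphs are determined by their spectrum.
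\end{Remark}

\begin{Remark}
(\emph{Where the difficulty lies.})
It is easy to write down exponentially many knots with pairwise different Jones polynomials. The problem is to exclude competitors from outside the chosen family. For instance, the two-bridge knot $10_{25}$ and the alternating Montesinos knot $10_{56}$ have the same Jones polynomial, up to mirroring. There are also many coincidences among two-bridge knots themselves \cite{Kan,LR}.

Champanerkar and Kofman \cite[Theorem 3.1]{CK} showed that a long twist creates a long run of Jones coefficients of equal absolute value. For the Alexander polynomial, the effect of a long twist on the coefficients is studied in \cite{AJK}. We need the opposite implication, from equal coefficients to a twist region. This is Proposition~\ref{P:Plateau}, the main new step.
\end{Remark}

\begin{Remark}
(\emph{Scope.})
We do not claim that the constants are optimal, and the bounds say nothing in the range of the existing tables. We also make no claim about non-alternating competitors with more than $n$ crossings. Already the statement that the bracket detects rational tangles among all tangles is equivalent to unknot detection by the Jones polynomial, as shown by Sikora \cite{Si}.
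\end{Remark}

\section{Proof of the main theorems}

There are four steps. We first write the Jones polynomial of an alternating link as a sum of symmetric unimodal pieces whose centers are far from one end. Before reaching these centers no piece can decrease, so three equal coefficients force every piece to be flat there. The second step turns this flatness into a long twist region. The third removes crossings from the remaining tangle one at a time. The fourth applies this to tangles whose competitors can be listed.

\medskip

Graphs may have loops and multiple edges. A connected graph $G$ with $n$ edges and $r+1$ vertices has \emph{rank} $r$ and \emph{nullity} $\nu=\nu(G)=n-r$. It is \emph{reduced} if it has no loops and no bridges. It is \emph{$2$-connected} if, in addition, it has at least two edges and no cut vertex. With $T_G$ the Tutte polynomial, put
\[
A_G(q)=q^{\nu}\,T_G(q,q^{-1})=\sum_i a_iq^i.
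\]
Thus $A_G=1$ if $G$ has no edges, and
\begin{equation}\label{Eq:DC}
A_G=\begin{cases}
A_{G\setminus e}&\text{if $e$ is a loop},\\
qA_{G/e}&\text{if $e$ is a bridge},\\
qA_{G\setminus e}+A_{G/e}&\text{otherwise}.
\end{cases}
\end{equation}

A connected plane graph $G$ is the Tait graph of an alternating link $L(G)$. We fix one handedness for all crossings, so that the dual graph $G^*$ gives the mirror image. We use the following classical facts.
\begin{enumerate}[label=\upshape(K\arabic*)]
\item The prime alternating links are the links $L(G)$ with $G$ $2$-connected \cite{Me}.
\item The Jones polynomial of $L(G)$ is $A_G(-t)$ up to a unit \cite{Th}. In particular $A_G(1)$ is the determinant, which is odd exactly when $L(G)$ is a knot.
\item The span of the Jones polynomial of a prime link is at most its crossing number, with equality exactly when the link is alternating \cite{Kau,Mu,Th}.
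\end{enumerate}

Call a nonzero polynomial with nonnegative coefficients \emph{dense} if no two consecutive coefficients vanish between its lowest and its highest term. A product of dense polynomials is dense. The next lemma collects known facts; compare \cite{Th,DL}.

\begin{Lemma}\label{L:Basic}
Let $G$ be connected, with $n$ edges and rank $r$.
\begin{enumerate}
\item $A_G$ is multiplicative over blocks. If $G$ is plane, then $A_{G^*}(q)=q^nA_G(q^{-1})$.
\item The lowest term of $A_G$ is $q^{\#\mathrm{bridges}}$, and the highest is $q^{n-\#\mathrm{loops}}$.
\item If $G$ is loopless, then $a_{n-1}$ is the nullity of the underlying simple graph.
\item $A_G$ is dense.
\item $A_G(\zeta)=\zeta^r$ for $\zeta=e^{\pi i/3}$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Parts (a) and (b) restate standard properties of $T_G$. For loopless $G$, the only term of $T_G$ divisible by $x^r$ is $x^r$. So $a_{n-1}$ is the coefficient of $x^{r-1}$ in $T_G(x,0)$, and (c) is the usual formula for the second coefficient of the chromatic polynomial.

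It suffices to prove (d) for blocks. Those with at most two edges give $1$, $q$ and $1+q^2$. If $G$ is $2$-connected and $n\geq3$, then one of $G\setminus e$ and $G/e$ is $2$-connected \cite[Theorem 4.3.1]{Ox}. By induction, one summand in \eqref{Eq:DC} is dense and runs from degree $1$ to $n$, or from $0$ to $n-1$. Hence $A_G$ is dense. Finally, (e) follows from \eqref{Eq:DC} and $\zeta+\zeta^{-1}=1$.
\end{proof}

By (K2) and part (b), two reduced plane graphs give links with the same Jones polynomial exactly when their polynomials $A_G$ agree.

Let $G$ be connected and loopless. A \emph{parallel class} $P$ is the set of all edges joining two adjacent vertices. Identifying these vertices and discarding $P$ gives a loopless graph $G/P$, which is reduced if $G$ is. We call $P$ a \emph{cut} if $G\setminus P$ is disconnected. Write
\[
[d]=1+q+\dots+q^{d-1},\qquad B_d=[d-1]+q^d.
\]
If $\#P=d$, then applying \eqref{Eq:DC} to the edges of $P$ in turn gives
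\begin{equation}\label{Eq:Class}
A_G=\begin{cases}
B_d\,A_{G/P}&\text{if $P$ is a cut},\\
[d]\,A_{G/P}+q^dA_{G\setminus P}&\text{otherwise}.
\end{cases}
\end{equation}
In both cases
\begin{equation}\label{Eq:Congruence}
(1-q)A_G\equiv A_{G/P}\pmod{q^{d-1}}.
\end{equation}

Two non-bridge edges are \emph{in series} if they lie on the same cycles. A \emph{twist} is a set of non-bridge edges that are pairwise parallel or pairwise in series. Let $\tw(G)$ be the least number of twists covering all non-bridge edges. Part (b) below is the formula of \cite{DL}.

\begin{Lemma}\label{L:Twist}
Let $G$ be connected and loopless, and let $P$ be a parallel class.
\begin{enumerate}
\item We have $\tw(G/P)\leq\tw(G)$, with strict inequality if $P$ is a cut with at least two edges. If $P$ is not a cut, then $\tw(G\setminus P)\leq\tw(G)$.
\item If $G$ is plane and $2$-connected with $n\geq3$ edges, then $\tw(G)=a_1+a_{n-1}$.
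\end{enumerate}
\end{Lemma}

\begin{proof}
(a) A non-bridge edge of $G/P$ or $G\setminus P$ is a non-bridge edge of $G$. The edges of a twist that survive as non-bridges still form a twist. This gives the weak inequalities. A cut $P$ with at least two edges is a block without bridges. Any cover then has a twist inside $P$, and this twist is not needed for $G/P$.

(b) Suppose that $e$ is parallel to $f\neq e$ and in series with $g\neq e$. The cycle $\{e,f\}$ contains $g$, so $g=f$. Then $\{e,f\}$ is a block, contradicting $n\geq3$. Hence the maximal twists partition the edges. If $G$ has $n'$ parallel classes and $n''$ series classes, then
\[
\tw(G)=n-(n-n')-(n-n'')=(n'-r)+(n''-\nu).
\]
The series classes of $G$ are the parallel classes of $G^*$. So the two summands are $a_{n-1}$ and $a_1$, by Lemma~\ref{L:Basic}(a) and (c).
\end{proof}

We come to the decomposition into unimodal pieces. The idea is in the spirit of Chari's inequalities for $h$-vectors of matroids \cite{Ch}, which concern the specialization $T_G(x,1)$. In our specialization the asymmetric factors $B_d$ appear, and $\tw(G)$ will bound their effect.

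For $c\in\mathbb Z$, let $\U_c$ be the set of finite, possibly empty, sums of polynomials
\[
q^a[d]\qquad\text{with }a\geq0,\quad d\geq1,\quad 2a+d-1\geq c.
\]
The last condition says that the center of $q^a[d]$ is at least $c/2$. For a polynomial $F$, let $\delta_j(F)$ be the coefficient of $q^j$ in $(1-q)F$.

\begin{Lemma}\label{L:Cone}
The following hold.
\begin{enumerate}
\item $\U_c\,\U_{c'}\subseteq\U_{c+c'}$.
\item If $F\in\U_c$ and $2j\leq c+1$, then $\delta_j(F)\geq0$.
\item Let $F=\prod_i[e_i]$ with all $e_i\geq1$, and let $\sigma=\deg F$. If $0\leq2j\leq\sigma$ and $e_i-1\leq\sigma-j$ for all $i$, then $\delta_j(F)>0$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Part (a) follows from the Clebsch--Gordan identity
\[
[d][e]=\sum_{i=0}^{\min(d,e)-1}q^i[d+e-1-2i].
\]
For (b), the only negative term of $(1-q)q^a[d]$ has degree $a+d$, and $2(a+d)\geq c+2>2j$.

In (c), $\delta_j(F)$ is the multiplicity of the simple $\mathfrak{sl}_2$-module of highest weight $\sigma-2j$ in the tensor product of the simple modules of highest weights $e_i-1$. By the iterated Clebsch--Gordan rule, it is positive if the numbers $\sigma-2j,e_1-1,e_2-1,\dots$ have even sum and none exceeds half of that sum. Their sum is $2(\sigma-j)$, so the hypotheses give this.
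\end{proof}

A \emph{contraction sequence} of a connected loopless graph $G$ of rank $r$ is a sequence $G_0=G$, $G_i=G_{i-1}/P_i$ for $1\leq i\leq r$, where $P_i$ is a parallel class of $G_{i-1}$. Put $d_i=\#P_i$, so that $\sum_i(d_i-1)=\nu$. Put
\[
E_i=\begin{cases}B_{d_i}&\text{if $P_i$ is a cut of $G_{i-1}$},\\ [d_i]&\text{otherwise},\end{cases}
\qquad E=E_1\cdots E_r.
\]
Let $b$ be the number of cuts $P_i$ with $d_i\geq2$. Lemma~\ref{L:Twist}(a) gives $b\leq\tw(G)$.

\begin{Lemma}\label{L:Decomposition}
Let $G$ be connected and loopless, and set $c=c(G)=\nu(G)-\tw(G)$. For every contraction sequence, both $E$ and $A_G-E$ lie in $\U_c$. In particular $A_G\in\U_c$.
\end{Lemma}

\begin{proof}
We have $[d]\in\U_{d-1}$, $q^d\in\U_{2d}$ and $B_1=q\in\U_0$. For $d\geq2$, both summands of $B_d$ lie in $\U_{d-2}$. Hence $E\in\U_{\nu-b}\subseteq\U_c$.

For $A_G-E$ we use induction on the number of edges; the difference is zero if there are none. Write $E=E_1E'$ and $d=d_1$. If $P_1$ is a cut, then
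\[
A_G-E=B_d\,(A_{G_1}-E').
\]
By Lemma~\ref{L:Twist}(a), $c(G_1)\geq c$ if $d=1$, and $c(G_1)\geq c-d+2$ if $d\geq2$. If $P_1$ is not a cut, then
\[
A_G-E=[d]\,(A_{G_1}-E')+q^dA_{G\setminus P_1},
\]
where $c(G_1)\geq c-d+1$ and $c(G\setminus P_1)\geq c-d$. In each case the induction hypothesis and Lemma~\ref{L:Cone}(a) give $A_G-E\in\U_c$.
\end{proof}

\begin{Proposition}\label{P:Plateau}
\textup{(}\textbf{Three equal coefficients force a long twist.}\textup{)}
Let $G$ be a reduced graph of nullity $\nu$. Suppose that
\[
a_{j-1}=a_j=a_{j+1}\qquad\text{for some $j$ with }\tw(G)<j\leq\nu/3.
\]
Then $G$ has a parallel class with at least $\nu-j+2$ edges.
\end{Proposition}

\begin{proof}
Put $D=\nu-j+2$ and $c=\nu-\tw(G)\geq2j+1$. By Lemma~\ref{L:Cone}(b), both $\delta_j$ and $\delta_{j+1}$ are nonnegative on $\U_c$. By hypothesis they vanish on $A_G$.

\emph{Step 1: every contraction sequence has some $d_i\geq D$.}
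Fix a contraction sequence. All $G_i$ are reduced, so each cut $P_i$ has $d_i\geq2$. Put $e_i=d_i-1$ if $P_i$ is a cut, and $e_i=d_i$ otherwise. Then $F=\prod_i[e_i]$ has degree $\sigma=\nu-b\geq2j+1$. Expand each factor $B_d$ of $E$ as $[d-1]+q^d$. All resulting terms lie in $\U_{\nu-b}$, and $F$ is one of them. Together with Lemma~\ref{L:Decomposition}, this shows that the three summands of
\[
A_G=F+(E-F)+(A_G-E)
\]
lie in $\U_c$. Therefore $\delta_j$ and $\delta_{j+1}$ vanish on $F$ and on $E$.

Since $\delta_j(F)=0$, Lemma~\ref{L:Cone}(c) gives an index $i$ with $e_i-1>\sigma-j\geq j+1$. Thus $d_i\geq j+3$. Write $E=E_iR$. As $(1-q)E_i\equiv1$ modulo $q^{d_i-1}$, we have
\[
(1-q)E\equiv R\pmod{q^{j+2}}.
\]
So the coefficients of $q^j$ and $q^{j+1}$ in $R$ vanish. But $R$ is dense with constant term $1$, so $\deg R\leq j-1$. On the other hand, $\deg R\geq\sum_{h\neq i}(d_h-1)=\nu-d_i+1$. Hence $d_i\geq D$.

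\emph{Step 2: some subgraph of $G$ has minimum degree at least $D$.}
Degrees count edges with multiplicity. Suppose that the claim fails. By repeatedly removing a vertex of smallest degree, we can order the vertices so that each has fewer than $D$ edges to earlier vertices.

Let $v$ be the first vertex that has an earlier neighbor $u$. The class joining $u$ and $v$ has fewer than $D$ edges. Contract it, and put the merged vertex in the position of $v$. The vertices before $v$ were pairwise non-adjacent, so the new ordering has the same property. Continuing in this way gives a contraction sequence with all $d_i<D$, contrary to Step 1.

\emph{Step 3.}
Take a connected subgraph of minimum degree at least $D$, with $p$ vertices. Its nullity is at most $\nu$, and it is at least
\[
\frac{pD}{2}-p+1=\frac{p(\nu-j)}{2}+1\geq\frac{p\nu}{3}+1.
\]
Hence $p=2$, and the subgraph consists of at least $D$ parallel edges.
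\end{proof}

We now pass to tangles. A \emph{network} is a connected graph $H$ drawn in a disk, with two distinct \emph{terminals} at the top and the bottom of the disk, such that adding an edge between the terminals gives a $2$-connected graph. It is the Tait graph of an alternating tangle. Let $\overline H$ be $H$ with its terminals identified, and put
\[
\vv(H)=(X,Y)=(A_H,A_{\overline H}).
\]
Let $z$ be the variable of the Kauffman bracket, and set $q=-z^{-4}$. If $H$ has rank $r$ and nullity $\nu$, then the bracket of its tangle is $(-1)^\nu z^{r+3\nu}(X,-z^2Y)$. So networks with the same vector $\vv$ have the same bracket up to a unit.

There are two ways of adding a crossing. The network $\pp H$ has a new edge joining the terminals along the right side. The network $\se H$ has a new edge attached to the top terminal, and its free end becomes the top terminal. By \eqref{Eq:DC},
\begin{equation}\label{Eq:Moves}
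\vv(\pp H)=(qX+Y,\;Y),\qquad \vv(\se H)=(qX,\;qX+Y).
\end{equation}
These are the matrices of the $q$-deformed rationals \cite{MGO,Si}. We write $L(H,m)=L(\pp^mH)$ for the link formed by the tangle of $H$ and a row of $m$ half twists.

Recall that a flype is an isotopy which moves a crossing past an adjacent tangle, turning that tangle over. It does not change which sets of edges form cycles. In particular it preserves the polynomials of all deletions and contractions.

\begin{Proposition}\label{P:Rigid}
Let $H$ be a network with $k$ edges, none of which joins the terminals, and let $m\geq5k+12$. Every prime alternating link with the same Jones polynomial as $L(H,m)$ is $L(H',m)$ for some network $H'$ with $\vv(H')=\vv(H)$.
\end{Proposition}

\begin{proof}
Let $G=\pp^mH$, $n=m+k$ and $\vv(H)=(X,Y)$. Both $X$ and $Y$ have degree $k$. Put $Z=(1-q)X-Y$, which has degree $k+1$. Since $1-\zeta=\zeta^{-1}$, Lemma~\ref{L:Basic}(e) gives $Z(\zeta)=0$, and hence also $Z(\zeta^{-1})=0$. By \eqref{Eq:Class} we have $A_G=[m]Y+q^mX$. With Lemma~\ref{L:Basic}(a), this gives
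\begin{equation}\label{Eq:Blocks}
(1-q)A_G=Y+q^mZ,\qquad
(1-q)A_{G^*}=-q^{k+1}Z(q^{-1})-q^{n+1}Y(q^{-1}).
\end{equation}
Put $j=k+2$. In each of these two expressions, the first summand has degree less than $j$ and the second is divisible by $q^m$. So $\delta_j$ and $\delta_{j+1}$ vanish on $A_G$ and on $A_{G^*}$.

Let $G'$ be a $2$-connected plane graph with $A_{G'}=A_G$. It has $n$ edges, and $A_{G'^*}=A_{G^*}$. The nullities of $G'$ and $G'^*$ add up to $n\geq6j$. So one of these two graphs, say $\Gamma$, has nullity at least $3j$. By Lemma~\ref{L:Twist}(b),
\[
\tw(\Gamma)=\tw(G)\leq k+1<j.
\]
Proposition~\ref{P:Plateau} now gives a parallel class $P$ of $\Gamma$ with at least $2j+2$ edges.

By \eqref{Eq:Congruence}, $A_{\Gamma/P}$ agrees with $(1-q)A_\Gamma$ in degrees up to $j+1$. In particular its coefficients in degrees $j$ and $j+1$ vanish. It is dense with constant term $1$, so its degree is less than $j$. Hence $A_{\Gamma/P}$ equals the first summand of the corresponding expression in \eqref{Eq:Blocks}.

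If $\Gamma=G'^*$, then this summand vanishes at $\zeta$, contradicting Lemma~\ref{L:Basic}(e). So $\Gamma=G'$ and $A_{G'/P}=Y$. Comparing degrees gives $\#P=n-k=m$. The class $P$ is not a cut, because $G'$ is $2$-connected and has other edges. Then \eqref{Eq:Class} gives $A_{G'\setminus P}=X$. Finally, flypes move the edges of $P$ next to each other. The result is $\pp^mH'$ for a network $H'$ with $\vv(H')=(X,Y)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:Rigid}]
Such a replacement clearly preserves the Jones polynomial. For the converse we may assume, after mirroring if necessary, that $L=L(H,m)$ for a network $H$ with $k$ edges. If $H$ has only two vertices, then so does the Tait graph of any competitor, by Lemma~\ref{L:Basic}(c). In that case the competitor is $L$.

Otherwise, flypes turn $H$ into $\pp^uH_0$, where $H_0$ is a network with no edge joining its terminals. Apply Proposition~\ref{P:Rigid} to $H_0$ and $m+u$. The competitor is then $L(\pp^uH_0',m)$ with $\vv(H_0')=\vv(H_0)$, and $\vv(\pp^uH_0')=\vv(H)$ by \eqref{Eq:Moves}.
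\end{proof}

Next we remove crossings from the tangle. Words in $\pp$ and $\se$ act on networks from the left.

\begin{Lemma}\label{L:Peel}
Let $C$ be a network and let $w$ be a word.
\begin{enumerate}
\item If a network $H'$ satisfies $\vv(H')=\vv(wC)$, then flypes turn $H'$ into $wC'$ for some network $C'$ with $\vv(C')=\vv(C)$.
\item Different words $w$ of the same length give different vectors $\vv(wC)$.
\end{enumerate}
\end{Lemma}

\begin{proof}
By Lemma~\ref{L:Basic}(b), a network with vector $(X,Y)$ has $\deg X$ edges. It has a bridge if and only if $X(0)=0$. It has an edge joining its terminals if and only if $\deg Y<\deg X$.

For (a) it suffices to treat one letter. If $w=\se$, then $H'$ has at least two edges, and one of them is a bridge. The bridge separates the terminals, since joining the terminals gives a bridgeless graph. A flype moves it to the top, which gives $\se C'$ for a network $C'$. If $w=\pp$, then $H'$ has at least two edges, and one of them joins the terminals. A flype moves it to the right side, which gives $\pp C'$. Both maps in \eqref{Eq:Moves} are injective, so $\vv(C')=\vv(C)$.

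For (b), note that $X(1)>Y(1)$ after applying $\pp$, whereas $X(1)<Y(1)$ after applying $\se$. So the letters can be read off and cancelled one at a time.
\end{proof}

\begin{Proposition}\label{P:Fiber}
Let $C$ be a network, and let $w$ be a word with leftmost letter $\se$. Suppose that $wC$ has $k$ edges and that $m\geq5k+12$. Among all prime alternating links, the Jones fiber of $L(wC,m)$ is
\[
\{L(wC',m)\mid C'\text{ is a network with }\vv(C')=\vv(C)\}.
\]
For fixed $C$, $k$ and $m$, different words give different fibers.
\end{Proposition}

\begin{proof}
No edge of $wC$ joins the terminals. So the description of the fiber follows from Proposition~\ref{P:Rigid}, Lemma~\ref{L:Peel}(a) and \eqref{Eq:Moves}. By \eqref{Eq:Blocks}, the Jones polynomial determines $Y$ and $Z$, and hence $\vv(wC)$. Now apply Lemma~\ref{L:Peel}(b).
\end{proof}

We apply this to two kinds of networks, which we call \emph{cores}. The first is the single edge. The second is the network $C(c_1,\dots,c_\ell)$, with $\ell\geq2$ and all $c_i\in\{3,5\}$. It is a path of length $\ell$ between the terminals, with its $i$th edge replaced by $c_i$ parallel edges.

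We need the classification of Montesinos links \cite[Chapter 12]{BZ}. Consider those built from $h\geq3$ rational tangles with reduced fractions $\beta_i/\alpha_i$, where all $\alpha_i\geq2$ and $\sum_i1/\alpha_i\leq h-2$. They are classified by the sum $\sum_i\beta_i/\alpha_i$ together with the sequence $(\beta_i/\alpha_i\bmod1)_i$, taken up to cyclic permutation and reversal.

\begin{Lemma}\label{L:Cores}
If $C$ is the single edge, then the fiber in Proposition~\ref{P:Fiber} has one element. If $C=C(c_1,\dots,c_\ell)$, then its elements correspond bijectively to the rearrangements of $(c_1,\dots,c_\ell)$ up to reversal.
\end{Lemma}

\begin{proof}
The first claim holds because $\vv$ determines the number of edges.

Let $C=C(c_1,\dots,c_\ell)$ and $\vv(C')=\vv(C)=(X,Y)$. By Lemma~\ref{L:Basic}(c), the simple graph underlying $C'$ is a tree. Joining the terminals makes $C'$ $2$-connected, so this tree is a path between the terminals. Let $c_1',c_2',\dots$ be the multiplicities of its edges. Then
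\[
\prod_i c_i'=X(1)=\prod_ic_i,\qquad \sum_ic_i'=\deg X=\sum_ic_i.
\]
The $c_i$ are odd primes, and the first equation distributes them as factors among the $c_i'$. A product of two or more odd primes exceeds their sum, and the empty product exceeds the empty sum. So the second equation forces each $c_i'$ to receive exactly one factor. Thus $(c_i')$ is a rearrangement of $(c_i)$. Conversely, rearranging preserves the cycle matroids of $C$ and $\overline C$, and so preserves $\vv$.

It remains to decide which rearrangements give the same link. The part $R$ of $\pp^mwC$ outside $C$ is built from $m$ parallel edges by adding single edges in series or in parallel, reading $w$ from left to right. So $R$ is a rational tangle, and the link is the Montesinos link with fractions
\[
1/c_1,\ \dots,\ 1/c_\ell,\ \beta/\alpha,\qquad\text{where }(\alpha,\beta)=\vv(R)|_{q=1}.
\]
The pair $(\alpha,\beta)$ is obtained from $(m,1)$ by the maps \eqref{Eq:Moves} at $q=1$. Hence it is coprime, and $\alpha\geq m>5$. All $\ell+1\geq3$ denominators are at least $3$, so the classification applies. The last fraction differs from the others modulo $1$, and the sum does not depend on the order. Therefore two rearrangements give the same link exactly when they are equal or reverse to each other.
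\end{proof}

\begin{Lemma}\label{L:Count}
Let $C$ be a core with $c$ edges. At least $\lfloor2^{n/6-c-6}\rfloor$ of the fibers in Proposition~\ref{P:Fiber} built from $C$ consist of knots with $n$ crossings.
\end{Lemma}

\begin{proof}
We may assume $n/6\geq c+6$. Put $k=\lfloor n/6\rfloor-2$ and $m=n-k$. Then $m\geq5k+12$ and $k\geq c+3$.

Let $w'$ be any word of length $k-c-3$. Evaluate vectors at $q=1$ and reduce them modulo $2$. The first entry of $\vv(C)$ is odd and the maps \eqref{Eq:Moves} are invertible, so $\vv(w'C)$ reduces to $(1,0)$, $(0,1)$ or $(1,1)$. Put $u=\se\pp$, $\pp\se$ or $\pp\pp$, respectively. Then $\vv(uw'C)$ reduces to $(1,1)$.

Let $w=\se uw'$. The vector $\vv(wC)$ reduces to $(1,0)$, which $\pp$ fixes. So $L(wC,m)$ has odd determinant, and its fiber consists of knots. The $2^{k-c-3}\geq2^{n/6-c-6}$ choices of $w'$ give different fibers.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:Main}]
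The sets in Lemma~\ref{L:Count} are fibers among all prime alternating links, and hence fibers in $\AL_n$. Their Jones polynomials have span $n$. By (K3), any element of $\K_n$ with such a polynomial is alternating. So they are also fibers in $\K_n$. It remains to choose the cores, using Lemma~\ref{L:Cores}.

For (a), take the single edge, with $c=1$. This also gives (b) for $j=1$.

For (b) with $j\geq2$, take $\ell=2j-1$, with one entry $5$ and all other entries $3$. There are $j$ rearrangements up to reversal, and $c=6j-1$.

For (c), put $M(i)=\binom{i}{\lfloor i/2\rfloor}$, and let $\ell$ be least with $M(\ell)\geq2s$. Then $\ell\geq2$ and $M(\ell)\leq2M(\ell-1)<4s$. Take $\lfloor\ell/2\rfloor$ entries $5$ and all other entries $3$. The fiber size lies between $M(\ell)/2$ and $M(\ell)$, hence in $[s,4s)$, and $c\leq4\ell$.

We have $M(i)\geq2^{4i/5-1}$ for all $i\geq1$. Indeed, this holds for $i\leq4$, and $M(i+2)/M(i)\geq10/3>2^{8/5}$ for $i\geq3$. Taking $i=\ell-1$ gives
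\[
2^c\leq2^{4\ell}\leq16\,\big(2M(\ell-1)\big)^5<2^{14}s^5.
\]
Lemma~\ref{L:Count} now gives the stated bound.
\end{proof}

\section{Further consequences}

We end with four by-products of the proof.

\subsection{An explicit detection criterion}

\begin{Proposition}
Let $b_1,\dots,b_h$ be positive integers with $h\geq2$, $b_h\geq2$ and
\[
b_1\geq5(b_2+\dots+b_h)+12.
\]
Among all prime alternating links, the Jones polynomial detects the two-bridge link with Conway notation $b_1\,b_2\cdots b_h$.
\end{Proposition}

\begin{proof}
Up to mirroring, this link is $L(wC,b_1)$, where $C$ is the single edge and $w=\se^{b_2}\pp^{b_3}\cdots$ has last exponent $b_h-1$ in place of $b_h$. Apply Proposition~\ref{P:Fiber} and Lemma~\ref{L:Cores}.
\end{proof}

Detection is not confined to two-bridge knots. The core $C(3,5)$ gives at least $\lfloor2^{n/6-14}\rfloor$ detected knots with $n$ crossings that are Montesinos knots of length three.

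\subsection{Stronger invariants}

\begin{Proposition}
Let $Q$ be a knot invariant that determines the Jones polynomial. Then Theorem~\ref{T:Main}(a) holds for $Q$ on $\K_n$. If $Q$ also takes equal values on mutant alternating knots, then (b) and (c) hold as well.
\end{Proposition}

\begin{proof}
Each $Q$-fiber lies in a Jones fiber, which gives the first claim. Exchanging two adjacent entries of a core is a mutation. So, under the second hypothesis, $Q$ is constant on each Jones fiber of Lemma~\ref{L:Cores}, and these are $Q$-fibers.
\end{proof}

The second claim covers the HOMFLYPT and Kauffman polynomials, the collection of all colored Jones polynomials, and even and odd Khovanov homology over $\mathbb Z$. It also covers all of these taken together. References for their behavior under mutation are collected in \cite[Section 2]{KLTVZ}.

\subsection{Knots up to mirroring}

Knot tables usually list only one knot from each mirror pair.

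\begin{Proposition}
Theorem~\ref{T:Main} remains true if links are taken up to mirroring and Jones polynomials up to $t\mapsto t^{-1}$.
\end{Proposition}

\begin{proof}
Let $G_1$ and $G_2$ be two of the graphs used in Lemma~\ref{L:Count}, possibly equal. By \eqref{Eq:Blocks}, the part of $(1-q)A_{G_1}$ of degree at most $k+1$ is nonzero at $\zeta$, while the same part of $(1-q)A_{G_2^*}$ vanishes at $\zeta$. So $A_{G_1}\neq A_{G_2^*}$. The identification therefore neither merges two of our fibers nor changes their sizes.
\end{proof}

\subsection{Monotone coefficients}

The decomposition also gives inequalities for alternating links with no dominant twist region.

\begin{Proposition}
Let $a_0,\dots,a_n$ be the absolute values of the Jones coefficients of a prime alternating link with $n\geq3$ crossings, and let $\tau=a_1+a_{n-1}$ be its twist number. There are integers $u,v\geq0$ with $u+v\geq n/2-\tau$ such that
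\[
a_0\leq a_1\leq\dots\leq a_u,\qquad a_{n-v}\geq\dots\geq a_{n-1}\geq a_n.
\]
\end{Proposition}

\begin{proof}
Let the Tait graph $G$ have rank $r$ and nullity $\nu$. By Lemmas~\ref{L:Twist}(b) and~\ref{L:Decomposition}, we have $A_G\in\U_{\nu-\tau}$ and $A_{G^*}\in\U_{r-\tau}$. By Lemma~\ref{L:Cone}(b), we may take $u=\max(0,\lceil(\nu-\tau)/2\rceil)$ and $v=\max(0,\lceil(r-\tau)/2\rceil)$.
\end{proof}

\end{document}
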